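# The Cost of Correct Side Information in Stochastic Dominance Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For IID returns, Empirical Likelihood (EL) with valid moment conditions never raises the asymptotic variance of an estimated mean or lower partial moment. This study shows that it can nevertheless ruin the convergence rate of a portfolio chosen under Stochastic Dominance (SD) constraints, and determines by how much. The setting is mean maximization with bounded IID returns, no redundant assets, and a unique optimum which is weakly independent of the benchmark. Let $r_T$ be positive and nonincreasing. A model in which the plug-in weights are root-$T$ consistent, while the SD/EL weights miss the optimum by $r_T$ with probability bounded away from zero, exists if and only if $\sum_T r_T/T<\infty$. An error of $(\log T)^{-1.01}$ is therefore possible, and an error of $1/\log T$ is not. Three assets and one moment condition suffice. With four assets, the side information can be exact knowledge of all expected returns. Under a positive-density condition, the worst exponent of $T$ is $-1/4$. The expected return of the chosen portfolio is not harmed: its limit law improves weakly in the sense of second-order SD.

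**Key words:** Stochastic Dominance, Empirical Likelihood, Convergence rates, Superefficiency. **JEL Classification:** C14, C61, G11

## 1 Introduction

Portfolio optimization with second-order Stochastic Dominance (SSD) constraints looks for the best portfolio among those which all risk averters prefer to a benchmark (Dentcheva and Ruszczyński (2003)). The return distribution is usually replaced by the empirical distribution. Post, Karabatı and Arvanitis (2018), henceforth PKA, first reweight the sample by Empirical Likelihood (EL), so that it agrees with given moment conditions.

PKA show that this SD/EL method estimates the risk reduction of every fixed portfolio at least as precisely as the plug-in method. In their Section 3.6, they expect the gain to extend to the opportunity loss and to the solution. They conjecture standard rates, normality and relative efficiency for the solution, under further assumptions which are left open.

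Earlier work supports this expectation for smooth problems. Valid moment conditions lower the variance of smooth functionals (Haberman (1984); Qin and Lawless (1994)), and Lam and Wang (2026) obtain first-order gains from side information in data-driven optimization.

The present study shows that, for the portfolio weights, the comparison can be reversed by almost the entire rate of convergence. In a three-asset example, the plug-in weights are root-$T$ consistent and asymptotically normal, but one true moment condition makes the convergence logarithmic. The optimum is unique and interior, a single dominance constraint binds, and the assumptions of PKA hold.

The damage has an exact limit. If the plug-in weights converge at a rate $\delta_T$ with $\sum\delta_T/T<\infty$, then the SD/EL weights converge at another rate with this property, whichever valid moment conditions are used. The examples reach every such rate. Together, the two results give an integral test.

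The closest work on SD optimization concerns the stability of the program and the convergence of its sample version (Hu, Homem-de-Mello and Mehrotra (2012); Dentcheva and Römisch (2013); Liu and Xu (2013)). Yang and Yuan (2026) obtain nonstandard regret rates from the local geometry of a known feasible set. Here the feasible set is estimated, and its estimation error is what makes the plug-in method fast.

It is also known that inserting a true nuisance parameter can be worse than estimating it (Hirano, Imbens and Ridder (2003); Henmi and Eguchi (2004)). In those cases, the information is used inefficiently and the loss is a constant factor. Here the distribution is estimated efficiently and the loss is in the rate. To the author's knowledge, this reversal and the integral test are new.

## 2 Methodology

### 2.1 Preliminaries

The returns $X\in\mathbb R^K$ have distribution $F$ and expectation operator $E$. Portfolios belong to the unit simplex $\Lambda$, and the benchmark $\tau\in\Lambda$ has return $y:=\tau^\top X$. The goal function is the mean, as in the application of PKA. The goal function and the risk reduction are

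$$G(\lambda):=E[\lambda^\top X],\qquad D(\lambda,z):=E[(z-y)_+-(z-\lambda^\top X)_+].$$

The population problem is

$$\max_{\lambda\in\Lambda}G(\lambda)\quad\text{s.t.}\quad D(\lambda,z)\ge0\ \text{ for all }z\in\mathbb R.\tag{1}$$

It is a convex program, because $D$ is concave in $\lambda$.

### 2.2 Plug-in and SD/EL portfolios

Let $F_T$ be the empirical distribution of $X_1,\dots,X_T$. The *plug-in portfolio* $\lambda_T$ is any measurable solution to (1) under $F_T$.

A fixed function $g:\mathbb R^K\to\mathbb R^M$ is a *valid moment function* if $g(X)$ is bounded, has mean zero, and has a nonsingular covariance matrix $\Sigma_g$. The implied probabilities maximize $\sum_t\log p_t$ subject to $\sum_tp_t=1$ and $\sum_tp_tg(X_t)=0$. They exist with probability approaching one (w.p.a.1) and define the implied distribution $\hat F$. Set $\hat F=F_T$ otherwise. The *SD/EL portfolio* $\hat\lambda_T$ is any measurable solution to (1) under $\hat F$. This is the procedure of PKA with block size one.

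A subscript $T$ or a hat on $E$, $G$ or $D$ indicates that $F_T$ or $\hat F$ replaces $F$.

## 3 Large-sample Properties

Section 4 describes the examples behind the results of this section. All proofs are in the Appendix.

### 3.1 Additional notation and assumptions

For an optimum $\lambda^*$, write $Y:=\lambda^{*\top}X$, $S:=Y-y$ and $D_*(z):=D(\lambda^*,z)$. The contact set is

$$\mathcal X^=:=\{z\in[\operatorname{ess\,inf}Y,\operatorname{ess\,sup}Y]:D_*(z)=0\}.$$

**Assumption 3.1.1:** *(a) The $X_t$ are IID and bounded, and $E(v^\top X)^2>0$ for every $v\ne0$ with $\mathbf 1^\top v=0$. (b) Problem (1) has a unique solution $\lambda^*$. (c) For all small $\gamma>0$ and all $z\in\mathcal X^=$, $D((1-\gamma)\lambda^*+\gamma\tau,z)>0$.*

Part (c) is the weak independence condition of PKA, with thresholds taken in the range of $Y$.

**Definition 3.1.2:** *A positive nonincreasing sequence $(r_T)$ is a Dini rate if $\sum_Tr_T/T<\infty$ or, equivalently, $\sum_kr_{2^k}<\infty$.*

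The examples use the moment function

$$\psi:=1\{y\le0\}-1\{Y\le0\}.$$

The condition $E\psi=0$ says that two given portfolios are equally likely to lose money.

### 3.2 An integral test

**Proposition 3.2.1:** *For every Dini rate $(r_T)$, there is a discrete three-asset model which satisfies Assumption 3.1.1, has $\lambda^*=(\frac13,\frac13,\frac13)$ and $\mathcal X^==\{0\}$, and has the following properties.*

*(a) $\sqrt T(\lambda_T-\lambda^*)$ converges to a centered normal law of rank one.*

*(b) The moment function $g=\psi$ is valid, and $\|\hat\lambda_T-\lambda^*\|/r_T\to\infty$ in probability.*

*After a fourth asset with optimal weight zero is added, (a) still holds, and (b) holds for both $g=X_4-EX_4$ and $g=X-EX$.*

The last two conditions are of the kind used by PKA: they bound the means of linear factors, with equal lower and upper bounds.

The converse holds for any number of assets and any contact set.

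**Proposition 3.2.2:** *Suppose that Assumption 3.1.1 holds and that $\|\lambda_T-\lambda^*\|=O_p(\delta_T)$ for a Dini rate $(\delta_T)$. Then there is a Dini rate $(\omega_T)$ such that $\|\hat\lambda_T-\lambda^*\|=O_p(\omega_T)$ for every valid moment function. In particular, $\|\hat\lambda_T-\lambda^*\|=o_p(1/\log T)$.*

The hypothesis about $\lambda_T$ cannot be dropped, because Assumption 3.1.1 alone allows arbitrarily slow convergence (Remark A.3).

**Corollary 3.2.3:** *For a positive nonincreasing sequence $(r_T)$, the following statements are equivalent.*

*(i) There is a model satisfying Assumption 3.1.1 and a valid moment function for which*

$$\|\lambda_T-\lambda^*\|=O_p(T^{-1/2})\quad\text{and}\quad\liminf_{T\to\infty}P(\|\hat\lambda_T-\lambda^*\|\ge r_T)>0.$$

*(ii) $\sum_Tr_T/T<\infty$.*

### 3.3 Smooth densities

A positive density limits the slowdown but does not prevent it.

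**Assumption 3.3.1:** *$X$ has a density. For every $z\in\mathcal X^=$, the hyperplane $\{x:\lambda^{*\top}x=z\}$ meets an open set on which this density is bounded away from zero.*

**Proposition 3.3.2:** *(a) Under Assumptions 3.1.1 and 3.3.1, $\|\hat\lambda_T-\lambda^*\|=O_p(T^{-1/4})$ for every valid moment function.*

*(b) For every $\beta>1/4$ and $k\in\mathbb N$, there is a three-asset model with a $C^k$ density which satisfies both assumptions and has $\lambda^*=(\frac13,\frac13,\frac13)$, $\mathcal X^==\{0\}$ and $\|\lambda_T-\lambda^*\|=O_p(T^{-1/2})$. In this model $\psi$ is valid, and every valid moment function which has $\psi$ as a component gives*

$$\liminf_{T\to\infty}P(\|\hat\lambda_T-\lambda^*\|\ge T^{-\beta})>0.$$

Part (a) is the usual square-root stability under quadratic growth (Bonnans and Shapiro (2000)). Part (b) shows that side information can move the exponent almost all the way from $1/2$ to $1/4$. Adding finitely many further valid conditions cannot repair the loss.

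### 3.4 Opportunity loss

For the goal score, the expectation of PKA is correct.

**Proposition 3.4.1:** *Under Assumption 3.1.1, for every valid moment function, $\sqrt T(G(\lambda_T)-G(\lambda^*))$ and $\sqrt T(G(\hat\lambda_T)-G(\lambda^*))$ converge in distribution. The second limit weakly dominates the first by SSD.*

The proof combines the delta method for optimal values (Shapiro (1991); Dentcheva and Römisch (2013)) with a mean-preserving spread argument of the type used by Lam (2021).

These limits can take positive values, because an estimated portfolio need not be feasible in the population. In the model of Proposition 3.2.1, the limit superior of the probability that $\hat\lambda_T$ dominates the benchmark is at most $1/2$ (Remark A.2). Proposition 3.3.1 in the September 2017 version of PKA, which asserts a limit of one, therefore does not hold as stated. It is not used here.

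### 3.5 Other decision rules

In Proposition 3.2.1, the plug-in portfolio is superefficient. Neither it nor any other rule is fast uniformly over nearby distributions.

**Proposition 3.5.1:** *For the model $F$ of Proposition 3.2.1, there are distributions $F^\dagger$, depending on $T$, with the same expected returns, the same law of $(y,Y)$, and $\chi^2(F^\dagger\|F)=1/(2T)$, such that the following holds for large $T$. Under at least one of $F$ and $F^\dagger$, any given decision rule is farther than $r_T$ from the set of optimal portfolios with probability at least $1/4$.*

## 4 Illustration

### 4.1 Common structure

Both examples specify a triple $(y,Y,U)$, put $S=Y-y$, and use the base assets

$$X_1=y,\qquad X_2=Y+S/2+U,\qquad X_3=Y+S/2-U.$$

The benchmark is the first asset. With $s:=(1-3\lambda_1)/2$ and $u:=\lambda_2-\lambda_3$, the portfolio return is $Y+sS+uU$. The benchmark is $(s,u)=(-1,0)$, and the optimum will be $(0,0)$. Write $D(s,u,z)$ for the risk reduction, and note that $\|\lambda-\lambda^*\|\ge|u|/\sqrt2$.

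The sample mean $E_T\psi$ is the slope of the estimated risk reduction at the contact point. Its sampling error pushes the binding threshold away from that point, and the examples are designed so that the displaced constraint holds the portfolio in place. EL sets this slope to zero. The remaining sampling error then moves the weights much farther.

### 4.2 The discrete model

Put $a_j:=r_{2^j}$ for $j\ge1$. Since $\sum a_j<\infty$, there are integers $N_j\to\infty$ with $N_1=1$, $N_{j+1}-N_j\in\{0,1\}$ and $\sum N_j^2a_j<\infty$. Define

$$\Delta_j:=c_0N_j^2a_j,\qquad z_j:=\sum_{i\ge j}\Delta_i,$$

where $c_0$ is chosen so that $z_1=1/2$. Let $P(V_1=z_j)=2^{-j}$, and let $P(V_2=z_j)$ be proportional to $N_j2^{-j}$. The normalizing sum lies in $[1,2]$, so

$$P(V_2=z_j)\ge N_j2^{-j-1},\qquad P(V_2\le z_j)\le4N_j2^{-j}.$$

One of four regimes is drawn independently of $(V_1,V_2)$.

| Indicator | Probability | $y$ | $Y$ |
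|---|---|---|---|
| $I_1$ | $1/4$ | $V_1$ | $-2$ |
| $I_2$ | $1/8$ | $-V_1$ | $2$ |
| $I_3$ | $1/8$ | $V_1-4$ | $2$ |
| $I_4$ | $1/2$ | $\pm V_2$, with an independent fair sign | $y$ |

The variable $U$ is another independent fair sign. In this model $\psi=I_2+I_3-I_1$, which has mean zero. The optional fourth asset is $X_4=\psi-10$.

### 4.3 The smooth model

Choose an integer $m>2k+4$ with $m/(4m-6)<\beta$, and now put $z_j:=2^{-j}$. Choose a function $D_0$ which is $C^\infty$ away from zero and has these properties:

- It vanishes on $(-\infty,-3]\cup\{0\}$ and is positive elsewhere.
- It is convex on $(-\infty,-1]$ and constant on $[1,\infty)$.
- It satisfies $D_0(z/2)=2^{-m}D_0(z)$ for $|z|\le1/2$.
- It is constant on each interval $[z_j,3z_j/2]$, $j\ge2$.

Then $D_0\in C^{m-1}$, and $D_0(z)\asymp|z|^m$ on $[-\frac12,\frac12]$.

Let $f_0$ be an even $C^\infty$ density which is positive exactly on $(-2,2)$. For small $\nu>0$, set

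$$f_Y(z):=f_0(z)\Big(1+\frac{\nu D_0(1)z}{\int w^2f_0(w)\,dw}\Big),\qquad f_y:=f_Y+\nu D_0''.$$

Both are densities and are bounded away from zero on $[-1,1]$. Let $y$, $Y$ and $V$ be independent with densities $f_y$, $f_Y$ and $f_0$. Integration gives $D_*=\nu D_0$, $Ey=0$, $ES>0$ and $E\psi=0$.

Finally, let $\chi$ be smooth, $[0,1]$-valued, supported in $(1,\frac32)$ and equal to one on $[\frac98,\frac{11}8]$. Define

$$a(z):=\sum_{j\ge2}j\,z_j^{m/2}\chi(z/z_j),\qquad U:=V+\frac{a'(Y)}{f_Y(Y)}.$$

Then $EU=0$ and $E[U1\{Y<z\}]=a(z)$. The joint density is $C^k$ and positive near the origin. By construction, $a(z)=0$ wherever $D_*'(z)\ne0$.

## 5 Concluding Remarks

Under Assumption 3.1.1, efficient estimation of the distribution benefits the goal score to first order, but it can reduce a root-$T$ rate for the weights to any Dini rate.

The examples are degenerate by design, since the risk reduction is very flat at its contact point. They do not contradict a version of the PKA conjecture which assumes a differentiable solution map, and they say nothing against the empirical findings of PKA. They show that a unique interior optimum, a single contact point, and even root-$T$ normality of the plug-in portfolio are not sufficient for that conjecture.

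Since the examples are IID, they belong to the mixing framework of PKA. The upper bounds are proved for IID returns only. Their extension to dependent returns remains open.

## Appendix

Throughout, $\varepsilon:=T^{-1/2}$, returns are bounded in absolute value by $\bar x$, and $c,C$ are positive constants which may change between lines. A tilde marks quantities computed under a generic distribution $\tilde F$.

**Standard facts.** For a signed measure $\pi$, let $\|\pi\|:=\sup_H\|\int_H(1,x^\top)^\top d\pi\|$, where $H$ ranges over open and closed half-spaces. Half-spaces form a VC class. Their empirical process is therefore asymptotically equicontinuous, and

$$E\|F_T-F\|\le C\varepsilon,\tag{2}$$

where $C$ depends only on $K$ and $\bar x$ (Van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.14.1).

The implied probabilities satisfy $Tp_t=(1+\gamma_T^\top g(X_t))^{-1}$ with $\gamma_T=\Sigma_g^{-1}E_Tg+o_p(\varepsilon)$ (Qin and Lawless (1994)). Hence

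$$\max_t|Tp_t-1|=O_p(\varepsilon),\qquad\hat Ef=E_Tf-\operatorname{Cov}(f,g)\Sigma_g^{-1}E_Tg+o_p(\varepsilon),\tag{3}$$

uniformly over any bounded Glivenko-Cantelli class of functions $f$. In particular, $\|\hat F-F\|=O_p(\varepsilon)$.

The derivative of $-(z-\lambda^\top x)_+$ in $\lambda$ is $x1\{\lambda^\top x<z\}$. Integrating along a segment shows that

$$\tilde G-G\ \text{ and }\ \tilde D(\cdot,z)-D(\cdot,z)\ \text{ are Lipschitz with constant }\|\tilde F-F\|.\tag{4}$$

If $\chi^2(F^\dagger\|F)\le b/T$, the Cauchy-Schwarz inequality gives, for every event $\mathcal E$ determined by the sample,

$$P^\dagger(\mathcal E)^2\le e^bP(\mathcal E).\tag{5}$$

**Localization.** Suppose that Assumption 3.1.1 holds, and put $Y_0:=\operatorname{ess\,inf}Y$. If $\operatorname{ess\,inf}y\ge Y_0$, then $D(\lambda,Y_0)\le0$ for all $\lambda$ and $Y_0\in\mathcal X^=$, contrary to (c). One may therefore choose $z_-$ strictly between $\operatorname{ess\,inf}y$ and $Y_0$. Set $\mathcal Z:=[z_-,\bar x]$. It also follows that $\lambda^*\ne\tau$, so $ES>0$ by uniqueness.

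The function $D_*$ is positive on $[z_-,Y_0]$ and is at least $ES$ above $\operatorname{ess\,sup}Y$. Its zeros in $\mathcal Z$ are thus exactly $\mathcal X^=$. By (c), concavity and compactness, some mixture $\lambda^\circ$ of $\lambda^*$ and $\tau$ satisfies $D(\lambda^\circ,\cdot)\ge\eta>0$ on $\mathcal Z$.

With $\kappa:=8\bar x/\eta$, define, for $h\in C(\mathcal Z)$ and $e>0$,

$$\Phi(\lambda,h):=G(\lambda)-G(\lambda^*)+\kappa\min\Big\{0,\min_{z\in\mathcal Z}[D(\lambda,z)+h(z)]\Big\},$$

$$\omega(e):=\max\{\|\lambda-\lambda^*\|:\lambda\in\Lambda,\ \Phi(\lambda,0)\ge-e\}.$$

Both $\Phi$ and $\tilde\Phi$ are jointly concave, and they are $\kappa$-Lipschitz in $h$. For $\tilde W:=\sqrt T(\tilde D(\lambda^*,\cdot)-D_*)$, (4) gives

$$|\tilde\Phi(\lambda,h)-\Phi(\lambda,h+\varepsilon\tilde W)|\le(1+\kappa)\|\tilde F-F\|\,\|\lambda-\lambda^*\|.\tag{6}$$

**Lemma A.1:** *Under Assumption 3.1.1:*

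*(a) $\Phi(\lambda,0)\le-|G(\lambda)-G(\lambda^*)|$, and $\omega(e)\to0$ as $e\to0$.*

*(b) Let $\tilde F$ be carried by the support of $F$, with $\|\tilde F-F\|=O_p(\varepsilon)$. W.p.a.1, the solutions $\tilde\lambda$ to (1) under $\tilde F$ are the maximizers of $\tilde\Phi(\cdot,0)$. They satisfy $\|\tilde\lambda-\lambda^*\|=O_p(\omega(\varepsilon))$ and $G(\tilde\lambda)-G(\lambda^*)=O_p(\varepsilon)$.*

**Proof for Lemma A.1:** Call (1) *restricted* if only thresholds in $\mathcal Z$ are imposed. Thresholds above $\bar x$ are redundant. Thresholds below $z_-$ are redundant near $\lambda^*$, where $\lambda^\top X\ge z_-$ on the support. By convexity, $\lambda^*$ is also the unique solution to the restricted problem.

Let $v\ge0$ be the largest constraint violation of $\lambda$ on $\mathcal Z$. Mixing in $\lambda^\circ$ with weight $v/(v+\eta)$ restores feasibility and lowers the mean by at most $\kappa v/4$. Thus

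$$G(\lambda)-G(\lambda^*)\le\kappa v/4,\qquad\Phi(\lambda,0)\le-3\kappa v/4.$$

Since also $\Phi(\lambda,0)\le G(\lambda)-G(\lambda^*)$, the inequality in (a) follows. Moreover, $\Phi(\cdot,0)$ vanishes only at $\lambda^*$, so $\omega(e)\to0$ by compactness.

W.p.a.1, $\tilde D(\lambda^\circ,\cdot)\ge\eta/2$ on $\mathcal Z$. Removing an estimated violation $\tilde v$ then costs at most $\kappa\tilde v/2$, so the maximizers of $\tilde\Phi(\cdot,0)$ are the restricted solutions under $\tilde F$.

By (4) and $\tilde D(\tau,\cdot)=D(\tau,\cdot)=0$, $\tilde\Phi(\cdot,0)-\Phi(\cdot,0)=O_p(\varepsilon)$ uniformly. The maximizers therefore satisfy $\Phi(\tilde\lambda,0)\ge-O_p(\varepsilon)$. They converge to $\lambda^*$ and hence coincide with the unrestricted solutions w.p.a.1. Finally, concavity gives $\omega(Ce)\le C\omega(e)$ for $C\ge1$. ∎

Because $D_*>0$ on $\mathcal Z\setminus\mathcal X^=$, the feasibility of a portfolio converging to $\lambda^*$ needs to be checked only in a fixed neighborhood of $\mathcal X^=$. This is used below without further mention.

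**Proof for Proposition 3.2.1:** *Step 1: The population problem.* Let $|s|,|u|\le1/8$ and $|z|\le1$. Since $|S|\le6$, the portfolio return is below $z$ in regime 1 and above $z$ in regimes 2 and 3. For every $\tilde F$ carried by the atoms of $F$,

$$\tilde D(s,u,z)=\tilde d+z\tilde E\psi+\tilde H(z)-s\tilde q+u\tilde E[U1\{Y<0\}]+\tilde R(u,z),\tag{7}$$

where

$$\begin{aligned}
\tilde d&:=\tilde E[YI_1-y(I_2+I_3)],\qquad\tilde q:=-\tilde E[SI_1],\\
\tilde H(z)&:=\tilde E[I_1(z-y)_++I_2(y-z)_+],\\
\tilde R(u,z)&:=\tilde E\big[I_4\big((z-Y)_+-(z-Y-uU)_+-uU1\{Y<0\}\big)\big].
\end{aligned}$$

Here $\tilde H(0)=0$, and

$$\tilde R(u,0)\le0,\qquad|\tilde R(u,z)|\le|u|\,\tilde E[I_41\{|Y|\le|z|+|u|\}].\tag{8}$$

Up to a constant, the objective is $s\tilde ES+u\tilde EU$. Put $\tilde\mu:=\tilde ES/\tilde q$.

Under $F$, direct calculation gives $d=0$, $q=(2+EV_1)/4$, $ES=(2-EV_1)/4$, and $D_*=H$ on $[-2,2]$. The function $H$ is positive except at zero. Also $D_*\ge0$ below $-2$ and $D_*=ES$ above $2$, so $(0,0)$ is feasible.

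The constraint at zero reads $sq\le R(u,0)$. For $u\ne0$, $R(u,0)<0$, because $V_2$ has atoms below $|u|$. Every other feasible point near the origin thus has $s<0$, and $(0,0)$ is the unique optimum by convexity. Weak independence follows from $D(-\gamma,0,0)=\gamma q$. Since $S$ and $U$ are linearly independent, Assumption 3.1.1 holds.

*Step 2: The plug-in portfolio.* W.p.a.1, the convex piecewise linear function $zE_T\psi+H_T(z)$ attains its minimum over $[-1,1]$ at a kink $\zeta=\pm z_J$. Uniform convergence to $H$ gives $\zeta\to0$, and hence $J\to\infty$, in probability. The slope condition at the minimum implies

$$|E_T\psi|\le E_T[(I_1+I_2)1\{|y|\le z_J\}].$$

Fix $\delta>0$. On $\{2^{-J}\le\delta\varepsilon\}$, the right side is at most the sample frequency of a fixed event with probability at most $\delta\varepsilon$. By Markov's inequality,

$$P(2^{-J}\le\delta\varepsilon)\le P(|E_T\psi|\le\sqrt\delta\,\varepsilon)+\sqrt\delta.$$

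Since $\sqrt TE_T\psi$ has a nondegenerate normal limit, $\varepsilon2^J=O_p(1)$. Consequently, $N_J2^{-J}/\varepsilon\to\infty$ in probability.

Let $\pi_\pm$ be the sample frequencies of $\{I_4=1,Y=\zeta,U=\pm1\}$. The corresponding probabilities are at least $N_J2^{-J}/16$, and the sampling error is $O_p(\varepsilon)$ uniformly over atoms. Thus $\pi_\pm/\varepsilon\to\infty$ in probability.

Define

$$s_T:=\frac{d_T+\zeta E_T\psi+H_T(\zeta)}{q_T}.$$

The sum $\zeta E_T\psi+H_T(\zeta)$ lies between $-|\zeta E_T\psi|$ and zero, so $s_T=d_T/q+o_p(\varepsilon)$. By (7), $(s_T,0)$ is feasible w.p.a.1, and its constraint at $\zeta$ binds.

The Lagrangian $sE_TS+uE_TU+\mu_TD_T(s,u,\zeta)$ does not depend on $s$ and is concave in $u$. Its right and left derivatives at $u=0$ are $e-\mu_T\pi_-$ and $e+\mu_T\pi_+$, where

$$e=E_TU+\mu_TE_T[U1\{Y<\zeta\}]=O_p(\varepsilon)$$

by (2). W.p.a.1 the Lagrangian is therefore strictly maximized at $u=0$. It bounds the objective from above at feasible points, with equality at $(s_T,0)$. Hence $(s_T,0)$ is the unique local, and therefore global, solution. Since $d_T$ is the sample mean of a bounded, centered and nonconstant variable, (a) follows.

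*Step 3: The SD/EL portfolio.* Set

$$n:=\lfloor\tfrac34\log_2T\rfloor,\qquad\rho:=\min_{j\le n}\frac{\Delta_j}{256N_j},\qquad e_T:=4N_n2^{-n}.$$

Then $\rho\to0$ and $e_T=o(\varepsilon)$. For every fixed $i$,

$$\min_{j\le n}N_ja_j/a_n\ge\min\{a_i/a_n,N_i\}.$$

Since $a_n\to0$, $N_i\to\infty$ and $a_n\ge r_T$, it follows that $\rho/r_T\to\infty$.

W.p.a.1, for all $j\le n$ and $i=1,2$,

$$\hat E[I_i1\{|y|=z_{j+1}\}]\ge2^{-j}/32,\qquad\hat E[I_41\{|Y|\le z_j\}]\le4N_j2^{-j}.\tag{9}$$

Indeed, the population values satisfy these bounds with a factor of two to spare. By Chebyshev's inequality and a union bound, the sample frequencies satisfy them with a factor $3/2$ to spare, except with probability $O(2^n/T)$. Then (3) applies.

On the event (9),

$$\hat H(z)+\hat R(\pm\rho,z)\ge-\rho e_T\qquad\text{for }|z|\le1.\tag{10}$$

If $|z|+\rho<z_n$, this follows from (8) and $\hat H\ge0$. Otherwise, let $j\le n$ be the smallest index with $z_j\le|z|+\rho$. Then $|z|-z_{j+1}\ge\Delta_j-\rho\ge\Delta_j/2$, so

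$$\hat H(z)\ge\Delta_j2^{-j}/64\ge4\rho N_j2^{-j}\ge|\hat R(\pm\rho,z)|.$$

Put $\hat\theta:=\hat E[U(1+\hat\mu1\{Y<0\})]$. Because $\hat E\psi=0$, (7) and (10) show that

$$u=\rho\operatorname{sign}\hat\theta,\qquad s=\big(\hat d+u\hat E[U1\{Y<0\}]-\rho e_T\big)/\hat q$$

is feasible w.p.a.1. Its objective value is $\hat\mu\hat d+\rho|\hat\theta|-\hat\mu\rho e_T$.

By Lemma A.1, the solution $(\hat s,\hat u)$ lies in the region of (7) w.p.a.1. By (8), the constraint at zero bounds its objective value by $\hat\mu\hat d+|\hat u||\hat\theta|$. Therefore

$$|\hat u|\ge\rho\big(1-\hat\mu e_T/|\hat\theta|\big).\tag{11}$$

By (3), $\sqrt T\hat\theta$ is asymptotically centered normal. Its limiting variance is that of the residual from regressing $U(1+\mu1\{Y<0\})$ on $g$. For $g=\psi$, the regression coefficient is zero and this variance is positive. Thus $|\hat u|\ge\rho(1-o_p(1))$, which proves (b).

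*Step 4: Known means.* Since $X_4<X_1$ in every state, no solution holds the fourth asset. The variables $1,y,Y,U,\psi$ are linearly independent, as regimes 4 and 1 show. Thus Assumption 3.1.1 still holds, and both new moment functions are valid. Both impose $\hat E\psi=0$, and the first equals $\psi$. For $g=X-EX$, the residual in Step 3 is $\mu U(1\{Y<0\}-P(Y<0))$, which is nonzero. Steps 2 and 3 apply unchanged. ∎

**Remark A.2:** In Step 3, the point $(\hat d/\hat q,0)$ is also feasible w.p.a.1. The upper bound on the objective and $\hat u=o_p(1)$ then give $\hat s=\hat d/q+o_p(\varepsilon)$. For $g=\psi$, $\sqrt T\hat d$ has a nondegenerate centered normal limit, because its integrand varies within regime 2 while $\psi$ does not. Population dominance requires $\hat s\le0$, and the probability of this event tends to $1/2$.

**Remark A.3:** Let $n(T)\le\frac34\log_2T$ tend to infinity arbitrarily slowly. Modify Section 4.2 by taking $z_j=2^{-j}$. Give $V_2$ positive mass at every $z_j$, with $P(V_2\le z_j)\le2^{1-j}$ and with $P(V_2\le z_{n(T)})\le1/T$ for large $T$. Step 1 is unchanged. The derivation of (11) applies with $N_j=1$ and $e_T:=\hat E[I_41\{|Y|\le z_n\}]=O_p(1/T)$. It gives $|\hat u|\ge c2^{-n(T)}$ w.p.a.1.

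The converse needs a crude rate in the central limit theorem for $W_T:=\sqrt T(D_T(\lambda^*,\cdot)-D_*)$.

**Lemma A.4:** *For all 1-Lipschitz functionals $\Psi$ on $C(\mathcal Z)$, $|E\Psi(W_{4T})-E\Psi(W_T)|\le CT^{-1/12}$.*

**Proof for Lemma A.4:** The Lipschitz constant of $z\mapsto W_T(z)$ is at most $2\sqrt T\|F_T-F\|$. By (2), linear interpolation on $\ell$ equally spaced points changes each expectation by at most $C/\ell$.

The functional then becomes a 1-Lipschitz function on Euclidean $\mathbb R^\ell$. Convolution with $N(0,\sigma^2I)$ changes it by at most $\sigma\sqrt\ell$ and bounds its third directional derivatives by $C\sigma^{-2}$.

Following Lindeberg, replace the IID summands one at a time by Gaussian vectors with the same covariance. Before normalization, their third absolute moments are at most $C\ell^{3/2}$. By Taylor's theorem, the total error is at most $C\sigma^{-2}\ell^{3/2}T^{-1/2}$. The resulting Gaussian law is the same for $T$ and $4T$. Take $\ell=1+\lceil T^{1/12}\rceil$ and $\sigma=\ell^{-3/2}$. ∎

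**Proof for Proposition 3.2.2:** It suffices to prove

$$\sum_k\omega(4^{-k})<\infty.\tag{12}$$

Then $\omega_T:=\omega(T^{-1/2})$ is a Dini rate, and Lemma A.1 gives the bound. A monotone summable sequence is $o(1/k)$, so every Dini rate is $o(1/\log T)$.

*Step 1: A bounded monotone sequence.* Choose a summable sequence $b_k^0$ with $b_k^0/\delta_{4^k}\to\infty$, and put $b_k:=\sum_{i\le k}2^{i-k}b_i^0$. The sequence $b_k$ has the same two properties, and $b_k\ge b_{k-1}/2$. Define

$$\mathcal V_k(h):=2^k\max\{\Phi(\lambda,2^{-k}h):\lambda\in\Lambda,\ \|\lambda-\lambda^*\|\le b_k\}.$$

Each $\mathcal V_k$ is $\kappa$-Lipschitz and vanishes at zero. Averaging a maximizer for $k-1$ with $\lambda^*$, and using joint concavity and $\Phi(\lambda^*,0)=0$, shows that $\mathcal V_k\ge\mathcal V_{k-1}$.

Fix a large $k$, and put $T=4^k$, $\varepsilon=2^{-k}$ and $\rho:=\omega(\varepsilon^2)$. The next two steps show that

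$$\rho\le C\big(E[\mathcal V_k(W_T)-\mathcal V_{k-1}(W_T)]+b_k+\varepsilon\big).\tag{13}$$

This is trivial if $\rho<\varepsilon$, so assume that $\rho\ge\varepsilon$.

*Step 2: With positive probability, noise favors a distant portfolio.* Choose $\lambda^a$ with $\|\lambda^a-\lambda^*\|=\rho$ and $\Phi(\lambda^a,0)\ge-\varepsilon^2$. Put

$$\xi:=\frac{(\lambda^a-\lambda^*)^\top X}{\rho},\qquad\xi_z:=\frac{(z-Y)_+-(z-Y-\rho\xi)_+}{\rho}.$$

Then $\xi\xi_z\ge0$ and $|\xi_z|\le|\xi|\le C$. Lemma A.1(a) gives $|E\xi|\le\varepsilon^2/\rho\le\varepsilon$. Hence $\operatorname{Cov}(\xi_z,\xi)\ge-C\varepsilon$, and $\operatorname{Var}\xi\ge c$ by Assumption 3.1.1(a). Define

$$\Theta:=\sqrt T(E_T-E)\xi+\kappa\min\Big\{0,\min_{z\in\mathcal Z}\sqrt T(E_T-E)\xi_z\Big\}.$$

For a constant $A$, let $dF^\dagger/dF:=1+A\varepsilon(\xi-E\xi)$, which is positive for large $k$. For bounded $f$,

$$\sqrt T(E_T-E)f=\sqrt T(E_T-E^\dagger)f+A\operatorname{Cov}(f,\xi).$$

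By (4), it follows that

$$\Theta\ge cA-C\kappa A\varepsilon-(1+\kappa)\sqrt T\|F_T-F^\dagger\|.$$

The constant in (2) also applies under $F^\dagger$. One can therefore fix $A$ such that $P^\dagger(\Theta\ge1)\ge1/2$ for all large $k$. By (5), $P(\Theta\ge1)\ge p$ for some $p>0$ which does not depend on $k$.

*Step 3: Comparison with the plug-in solution.* Write $L:=(1+\kappa)\sqrt T\|F_T-F\|$. The identity

$$D_T(\lambda^a,z)-\varepsilon W_T(z)=D(\lambda^a,z)+\rho(E_T-E)\xi_z$$

and superadditivity of the minimum give

$$\Phi_T(\lambda^a,-\varepsilon W_T)\ge-\varepsilon^2+\varepsilon\rho\Theta.$$

Let $\lambda^b$ attain $\mathcal V_{k-1}(W_T)$. By (6) and $b_{k-1}\le2b_k$,

$$\Phi_T(\lambda^b,\varepsilon W_T)\ge2\varepsilon\mathcal V_{k-1}(W_T)-2\varepsilon Lb_k.$$

Averaging these two inequalities and using joint concavity of $\Phi_T$ yields

$$\varepsilon^{-1}\max_\lambda\Phi_T(\lambda,0)\ge\mathcal V_{k-1}(W_T)+\rho\Theta/2-\varepsilon/2-Lb_k.$$

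W.p.a.1, $\lambda_T$ attains the maximum on the left and lies within $b_k$ of $\lambda^*$. By (6), the left side is then at most $\mathcal V_k(W_T)+Lb_k$.

Since $EL\le C$, Step 2 implies that, with probability at least $p/2$,

$$\mathcal V_k(W_T)-\mathcal V_{k-1}(W_T)\ge\rho/2-\varepsilon/2-Cb_k.$$

The difference on the left is always nonnegative. Taking expectations proves (13).

*Step 4: Summation.* Put $v_k:=E\mathcal V_k(W_{4^k})$. Then $|v_k|\le\kappa E\|W_{4^k}\|_\infty\le C$. By (13) and Lemma A.4, for all large $k$,

$$\omega(4^{-k})\le C(v_k-v_{k-1})+C'(b_k+4^{-k/12}).$$

The first term telescopes and the second is summable. This proves (12). ∎

**Proof for Corollary 3.2.3:** Proposition 3.2.1 shows that (ii) implies (i). Under (i), Proposition 3.2.2 gives $\|\hat\lambda_T-\lambda^*\|=O_p(\omega_T)$ for a Dini rate $(\omega_T)$. If $r_T/\omega_T$ were unbounded, the probability in (i) would vanish along a subsequence. Hence $r_T\le C\omega_T$, and (ii) holds. ∎

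**Proof for Proposition 3.3.2(a):** Let $\bar\lambda:=(\lambda+\lambda^*)/2$ and $\delta:=(\lambda-\lambda^*)/2$. For $\lambda$ near $\lambda^*$ and $z$ near $\mathcal X^=$,

$$2D(\bar\lambda,z)-D(\lambda,z)-D_*(z)=E\big(|\delta^\top X|-|z-\bar\lambda^\top X|\big)_+\ge c\|\delta\|^2.\tag{14}$$

To verify the inequality, note that, by compactness, the density is bounded below on a ball of fixed radius centered on the hyperplane $\bar\lambda^\top x=z$. Since $\mathbf 1^\top\delta=0$ and $\bar\lambda\in\Lambda$, the component of $\delta$ orthogonal to $\bar\lambda$ has length at least $\|\delta\|/\sqrt K$. Thus $|\delta^\top x|\ge c\|\delta\|$ on a fixed fraction of the hyperplane section of the concentric ball with half the radius. Thicken this part by a small multiple of $\|\delta\|$. The resulting set has probability at least $c\|\delta\|$, and the integrand is at least $c\|\delta\|$ on it.

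Now let $\Phi(\lambda,0)\ge-e$ for small $e$. By the proof of Lemma A.1, the violation of $\lambda$ is at most $Ce$, and $G(\bar\lambda)\ge G(\lambda^*)-e$. By (14) and the positivity of $D_*$ away from $\mathcal X^=$, $D(\bar\lambda,\cdot)\ge c\|\delta\|^2-Ce$ on $\mathcal Z$.

The distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities (Hoffman (1952)). Hence some $\lambda^c\in\Lambda$ within $Ce$ of $\bar\lambda$ has $G(\lambda^c)\ge G(\lambda^*)$. If $\lambda^c$ violates a restricted constraint, then $\|\delta\|^2\le Ce$. Otherwise $\lambda^c=\lambda^*$, and $\|\delta\|\le Ce$. Thus $\omega(e)\le C\sqrt e$, and Lemma A.1 completes the proof. ∎

**Proof for Proposition 3.3.2(b):** *Step 1: The population problem.* In the model of Section 4.3, write

$$D(s,u,z)=D_*(z)-sq(z)+ua(z)-Q(s,u,z),\tag{15}$$

where $q(z):=-E[S1\{Y<z\}]$. Independence and $Ey=0$ give

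$$q(z)=-E[Y1\{Y<z\}]=q(0)+O(z^2),\qquad q(0)>0.$$

With $w=sS+uU$, concavity and the boundedness of $f_Y$ give

$$0\le Q\le E\big[|w|1\{|Y-z|\le|w|\}\big]\le C(s^2+u^2).$$

Inequality (14) uses only the density condition. It gives $Q\ge c(s^2+u^2)$ for $(s,u,z)$ near zero. The constraint at $z=0$ now shows that $(0,0)$ is the unique optimum and that weak independence holds. Both assumptions are therefore satisfied.

*Step 2: The plug-in portfolio.* Let $s^\circ$ be the largest $s$ for which $(s,0)$ satisfies the sample constraints on $\mathcal Z$. The constraint at zero gives $s^\circ\le O_p(\varepsilon)$, and mixing $\lambda^*$ with $\lambda^\circ$ gives $s^\circ\ge-O_p(\varepsilon)$. W.p.a.1, $D_T(s^\circ,0,\cdot)$ has minimum zero at some $\zeta\in\mathcal Z$, and $\zeta\to0$ in probability.

Let $F_Y$ be the distribution function of $Y$. Because $Ey=0$,

$$P(Y+sS\le z)=EF_Y\Big(\frac{z+sy}{1+s}\Big)=F_Y(z)+O(|sz|+s^2).$$

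By asymptotic equicontinuity, both one-sided derivatives of $D_T(s^\circ,0,\cdot)$ at $\zeta$ equal $D_*'(\zeta)+E_T\psi+o_p(\varepsilon)$. They enclose zero, so $D_*'(\zeta)=-E_T\psi+o_p(\varepsilon)$. W.p.a.1 this is nonzero, and hence $a(\zeta)=0$.

Let $(s,u)$ be the plug-in solution. Since $D_T(s,u,\zeta)\ge D_T(s^\circ,0,\zeta)$, (4) and (15) give

$$c(s^2+u^2)\le(s^\circ-s)q(\zeta)+O_p(\varepsilon)(|s|+|u|)+O_p(\varepsilon^2).$$

Optimality gives $(s^\circ-s)E_TS\le uE_TU=O_p(\varepsilon)|u|$. Together, these inequalities imply $|s|+|u|=O_p(\varepsilon)$.

*Step 3: A change of measure.* Let $j$ be the largest integer with $z_j^{m-3/2}\ge\varepsilon$, and put $h:=z_j^m$. Then

$$h\asymp\varepsilon z_j^{3/2},\qquad j\varepsilon=o(\sqrt h),\qquad\sqrt h/j\asymp T^{-m/(4m-6)}/\log T.$$

Fix $M+1$ linearly independent smooth functions supported in $[\frac98,\frac{11}8]$. For $\varphi$ in their span and a constant $A$, obtain $F^\dagger$ by replacing $f_y$ with

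$$f_y(z)-Ahz_j^{-2}\varphi''(z/z_j).$$

The $M$ equations $E^\dagger g=0$ are linear and homogeneous in $\varphi$. They have a solution with $\max\varphi=\max|\varphi|=1$. Its second derivative is bounded uniformly in $T$, because the span is fixed.

For large $T$, $F^\dagger$ is a distribution with

$$\chi^2(F^\dagger\|F)\le CA^2h^2z_j^{-3}\le CA^2/T.$$

By (5), all $O_p$ and $o_p$ statements transfer from $F$ to $F^\dagger$. The mean of $y$ remains zero. Thus (15) and the upper bound on $Q$ hold under $F^\dagger$, with the same $q$ and $a$, and with $D_*(z)-Ah\varphi(z/z_j)$ in place of $D_*(z)$.

Put $k_w:=1\{y\le w\}-1\{Y\le w\}-\psi$ and $\hat d:=\hat D(0,0,0)$. Because $\hat E\psi=E^\dagger\psi=0$,

$$\hat D(0,0,z)-\hat d-D^\dagger(0,0,z)=\int_0^z(\hat E-E^\dagger)k_w\,dw.$$

Since $E^\dagger k_w^2\le C|w|$,

$$E^\dagger\int_{-1}^1\frac{|(E_T-E^\dagger)k_w|}{1+w^2/z_j^2}\,dw\le C\varepsilon z_j^{3/2}\le Ch,$$

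where $C$ does not depend on $A$ once $T$ is large. By (2) and (3), $|(\hat E-E_T)k_w|\le O_p(\varepsilon)(|w|+\varepsilon)$ uniformly in $w$.

Now let $|z|\le\frac12$, $|s|\le j\varepsilon$ and $|u|\le\sqrt h$. The integrated reweighting error, the term $s(q(z)-q(0))$, and the Lipschitz error from (4) are all uniformly $o_p(h)(1+z^2/z_j^2)$. Also $Q^\dagger\le Ch$. By Markov's inequality, with $P^\dagger$-probability at least $3/4$ for large $T$,

$$\big|\hat D(s,u,z)-\hat d+sq(0)-D_*(z)+Ah\varphi(z/z_j)-ua(z)\big|\le C_1h(1+z^2/z_j^2)\tag{16}$$

throughout this region. The constant $C_1$ does not depend on $A$.

*Step 4: The SD/EL portfolio.* Recall that $D_*(z)\asymp h|z/z_j|^m$ for $|z|\le\frac12$. Also $a\ge0$, and $a=j\sqrt h$ on the support of $\varphi(\cdot/z_j)$.

Evaluate (16) at a point where $\varphi(z/z_j)=1$. Every feasible portfolio with $|s|\le j\varepsilon$ and $|u|\le\sqrt h/j$ then satisfies

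$$sq(0)\le\hat d-Ah+C_2h.$$

For $u=\sqrt h$ and $j\ge A$, on the other hand, $ua(z)\ge Ah\varphi(z/z_j)$ for all $z$. Since $m>2$,

$$D_*(z)-C_1h(1+z^2/z_j^2)\ge-C_3h\qquad\text{for }|z|\le\tfrac12.$$

On the event (16), the portfolio with $u=\sqrt h$ and $sq(0)=\hat d-C_3h$ is therefore feasible, apart from an event of vanishing probability.

Neither $C_2$ nor $C_3$ depends on $A$, so one may choose $A=C_2+C_3+1$. The portfolio just constructed then beats all the preceding ones by at least

$$h\hat ES/q(0)-O_p(\varepsilon\sqrt h),$$

which is positive w.p.a.1. By Lemma A.1, $|\hat s|\le j\varepsilon$ w.p.a.1. Hence $P^\dagger(|\hat u|>\sqrt h/j)\ge1/2$ for large $T$. By (5), the probability of this event under $F$ is bounded away from zero. Since $T^{-\beta}=o(\sqrt h/j)$, the result follows. ∎

**Proof for Proposition 3.4.1:** The functionals $\mathcal V^\varepsilon(h):=\varepsilon^{-1}\max_\lambda\Phi(\lambda,\varepsilon h)$ are concave and $\kappa$-Lipschitz, and they vanish at zero. By concavity, they increase as $\varepsilon\downarrow0$. They therefore converge, uniformly on compact sets, to a concave Lipschitz functional $\mathcal V$.

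For $\tilde F=F_T$ or $\hat F$, the maximizers of both $\tilde\Phi(\cdot,0)$ and $\Phi(\cdot,\varepsilon\tilde W)$ converge to $\lambda^*$ in probability. By Lemma A.1, (4) and (6),

$$\sqrt T(G(\tilde\lambda)-G(\lambda^*))=\mathcal V^\varepsilon(\tilde W)+o_p(1).$$

The two limits are thus $\mathcal V(W)$ and $\mathcal V(\hat W)$, where $W$ and $\hat W$ are the Gaussian limits of the two risk reduction processes.

By (3), $\hat W$ is the residual from regressing $W$ on the Gaussian limit of $\sqrt TE_Tg$. Hence $E[W\mid\hat W]=\hat W$. For increasing concave $\phi$, the composition $\phi\circ\mathcal V$ is concave. Jensen's inequality gives $E\phi(\mathcal V(W))\le E\phi(\mathcal V(\hat W))$. ∎

**Proof for Proposition 3.5.1:** The argument is Le Cam's two-point method. Let $dF^\dagger/dF:=1-\varepsilon U\psi$. The law of $(y,Y)$ is unchanged and $E^\dagger U=0$, so all expected returns are unchanged. The $\chi^2$ divergence is $\varepsilon^2/2$.

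The bounds (9) hold for $F^\dagger$, and $E^\dagger\psi=0$. The derivation of (11) therefore applies with $F^\dagger$ in place of $\hat F$ and with $\theta^\dagger=\mu\varepsilon/4$. Every optimum under $F^\dagger$ has $|u|\ge\rho(1-o(1))$. For large $T$, the $r_T$-neighborhoods of the two optimal sets are thus disjoint.

The total variation distance between the two sample distributions is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The two error probabilities of any rule therefore sum to more than $1/2$. ∎
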